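# EXPONENTIAL GROWTH OF NUMBERS IN THE NESTED DECOMPOSITION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

In exact arithmetic, the procedure of Dantzig and Wolfe for multi-stage linear programs can produce numbers with exponentially many digits, even when its number of cycles is linear in the number $T$ of stages. With at most $m$ equations per stage, the length of the offers made by stage $t$ in the first $k$ cycles is at most a polynomial factor times the sum of the first $k$ coefficients of $(1+\xi+\cdots+\xi^{m-1})^{t-1}$. For every $m\ge2$ an elementary production model, started from specified extreme points, attains this bound up to a polynomial factor. It does so for most right-hand sides having on the order of $T\log m$ digits. In a second family, with eight equations per stage and specified starting offers, the optimal plan that is returned has exponentially many digits. When the number of equations per stage may grow, it is PosSLP-hard to tell whether a given price in cycle $T$ is 0 or 1. In two-level decomposition, by contrast, all offers have polynomial length.

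AN OFFER in the decomposition method of DANTZIG AND WOLFE† is the image of a basic solution of a sub-program. By Cramer's rule its length is polynomial in that of the data, however long the process runs. For multi-stage systems the same authors suggest a nested procedure in which prices pass down the stages and offers pass back up. They warn that much movement between the stages may be needed. We show that there is a second cost, which a count of cycles does not reveal.

In the language of decentralized decisions, each middle manager blends offers received on different dates and passes the result upward. The blend need not be an extreme point of what he and his predecessors could really deliver. Its denominator is built from the denominators of all the offers used, and the next manager compounds these again.

Theorem 1 bounds this compounding, and Theorem 2 shows that the bound is essentially attained. For instance, a program with 52 stages, two equations per stage, and 1664-bit right-hand sides is solved in 53 cycles, yet one of its offers has more than $10^{16}$ binary digits in lowest terms. Theorem 3 shows that long numbers can reach the final plan, and that their remote digits can decide the prices. All three results concern the exact procedure. They do not exclude good approximate solutions from variants that round their offers.

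The nested method was developed by GLASSEY and by HO AND MANNE, and its dual form by BIRGE and by PEREIRA AND PINTO. The closest earlier work known to us is HO's study of numerical error in decomposition. Recent complexity bounds count the iterations needed for a given accuracy.‡ We know of no earlier analysis of the lengths of the offers. Predicting the simplex method is PSPACE-hard, but those results rely on exponentially long runs, whereas ours needs only $T$ cycles.§ Lemma 1 is in the spirit of the determinant method of BOMBIERI AND PILA. Inequalities (12) are MCCORMICK's. The simulation of arithmetic by very small numbers is familiar from the work of ETESSAMI AND YANNAKAKIS on nonlinear problems.¶

† G. B. Dantzig and P. Wolfe, "Decomposition Principle for Linear Programs," *Opns. Res.* **8**, 101 (1960).

‡ C. R. Glassey, *Management Sci.* **20**, 282 (1973); J. K. Ho and A. S. Manne, *Math. Programming* **6**, 121 (1974); J. R. Birge, *Opns. Res.* **33**, 989 (1985); M. V. F. Pereira and L. M. V. G. Pinto, *Math. Programming* **52**, 359 (1991); J. K. Ho, *Opns. Res. Letters* **3**, 91 (1984). For iteration bounds see G. Lan, *Math. Programming* **191**, 717 (2022); P. Barros, V. Guigues, J. Liang, and R. Monteiro, arXiv:2606.10203; V. Leclère, arXiv:2610.12713.

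§ I. Adler, C. Papadimitriou, and A. Rubinstein, arXiv:1404.3320; J. Fearnley and R. Savani, arXiv:1404.0605.

¶ E. Bombieri and J. Pila, *Duke Math. J.* **59**, 337 (1989); G. P. McCormick, *Math. Programming* **10**, 147 (1976); K. Etessami and M. Yannakakis, *J. ACM* **56**, no. 1 (2009).

## THE GENERAL BOUND

CONSIDER the problem of maximizing $cX_T$ over vectors $X_t\ge0$ satisfying

$$A_1X_1=e_1,\qquad \bar A_{t-1}X_{t-1}+A_tX_t=e_t\quad(t=2,\dots,T). \tag{1}$$

An *offer* of stage $t<T$ is a vector $P_t=\bar A_tX_t$ obtained from a feasible solution of the first $t$ stages. The offers made so far form the *file* of that stage. The *stage program* for $t\ge2$ is

$$\sum_i\lambda_iP_{t-1,i}+A_tX_t=e_t,\qquad \sum_i\lambda_i=1,\qquad \lambda,X_t\ge0,\qquad c_tX_t\ (\text{Max}), \tag{2}$$

where $i$ runs over the file of stage $t-1$. For $t=1$ the weights and their equation are absent.

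*Starting Assumption I:* Finite starting files are given for which every stage program is feasible. All stage programs met in the run have optimal solutions.

A *cycle* of the nine-step procedure of Dantzig and Wolfe may be stated in two parts.

PART I: Put $c_T=c$. For $t=T,\dots,2$, solve (2), take optimal multipliers $\pi_t$ for its first group of equations, and put $c_{t-1}=-\pi_t\bar A_{t-1}$.

PART II: For $t=1,\dots,T$, find a basic optimal solution of (2), using the file as it now stands. If $t<T$, add $\bar A_tX_t$ to the file of stage $t$ provided that it is strictly better, at the prices $-\pi_{t+1}$, than the offers already there.

No offer is discarded. The procedure stops after a cycle in which nothing is filed. By duality and induction on $t$, each file then contains a best possible offer at the current prices, so the last stage's solution $X_T$ is optimal. The plan returned consists of this $X_T$ and a feasible completion by the earlier stages.

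*Starting Assumption II:* Each stage has at most $m$ equations. The data and starting offers are integers of absolute value at most $2^L$.

For a rational vector $P$, take the primitive integer multiple of $(P,1)$. The logarithm of its largest absolute entry is the *length* of $P$. All logarithms are binary. Define

$$\sum_k G(t,k)\,\xi^{k-1}=(1+\xi+\cdots+\xi^{m-1})^{t-1},\qquad H(t,k)=\sum_{i\le k}G(t,i). \tag{3}$$

Both arrays vanish for $k\le0$, and both satisfy the recurrence

$$G(t,k)=\sum_{j=0}^{m-1}G(t-1,k-j). \tag{4}$$

THEOREM 1: *Under Assumptions I and II, an offer made by stage $t$ in cycle $k$ has length at most $\Lambda\,t\,H(t,k)$, where $\Lambda=(m+2)\,[L+\log(m+1)]$.*

*Proof.* If $X_t=0$, the offer has length zero. Otherwise the positive variables of the basic solution have at most $m+1$ independent columns, at least one of them from $A_t$. Thus at most $m$ offers are used. Replace each of their columns $(P,1)$ by its primitive integer multiple. This rescales the weights and leaves $X_t$ unchanged.

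Cramer's rule, applied to a nonsingular square subsystem, gives the positive components of $X_t$ as ratios $\Delta_j/\Delta$. Each of these determinants contains every offer column once, and its other columns come from the data. Let $S$ be the total length of the offers used, not counting starting offers. Then

$$|\Delta|,\ |\Delta_j|\le(m+1)!\;2^{(m+1)L+S}.$$

The entries of the integer vector $\Delta\cdot(\bar A_tX_t,1)$ are at most $(m+1)2^L$ times this bound. The new offer therefore has length at most $\Lambda+S$.

For $t=1$ we have $S=0$. For $t>1$, the offers counted in $S$ were made in distinct cycles, none later than $k$. Since $H$ is nondecreasing in $k$, induction and the recurrence give $S\le\Lambda(t-1)H(t,k)$. As $H(t,k)\ge1$, the result follows. ∎

For $k\le m$ we have $H(t,k)=\binom{t+k-2}{k-1}$. For $k>(m-1)(t-1)/2$ it lies between $m^{t-1}/2$ and $m^{t-1}$. Hence the bound is polynomial when either the number of stages or the number of cycles is fixed, and it can be exponential when both grow.

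## A PRODUCTION PROBLEM THAT ATTAINS THE BOUND

LET EACH stage consume equal amounts of $m$ goods, add an endowment $f_t$, and divide the total among the same goods as it pleases. The first stage has an optional extra supply $x$. The problem is to maximize $X_{T1}$ over nonnegative variables satisfying

$$\begin{aligned}
&\textstyle\sum_{j=1}^mX_{1j}-Y=f_1,\qquad Y+Y'=x,\\
&\textstyle\sum_{j=1}^mX_{tj}-mX_{t-1,i}=f_t\qquad(i=1,\dots,m;\ t=2,\dots,T).
\end{aligned}\tag{5}$$

Put $F_t=f_1+\cdots+f_t$. The first $t$ stages can produce exactly those $X_t\ge0$ whose sum lies between $F_t$ and $F_t+x$. Start stage $t$ with the $m$ extreme points that put $F_t$ into a single good.

THEOREM 2: *Let $m\ge2$ and $T\ge3$. For positive $x,f_1,\dots,f_T$ and these starting files, the procedure stops in cycle $(m-1)(T-1)+2$, however ties are broken.*

*Suppose further that these right-hand sides are drawn independently and uniformly from $\{1,\dots,2^L\}$, where $L\ge32T\log m$ is an integer. With probability at least $1-15\cdot2^{-L/16}$, the offer of stage $t$ in cycle $k$ has length at least*

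$$\tfrac14\,L\,G(t,k) \tag{6}$$

*for all $2\le t<T$ and $1\le k\le(m-1)(t-1)$.*

The offers will turn out to be rational functions of $x$ of high degree. We must exclude massive cancellation when an integer of modest size is substituted. The following lemma does so without any assumption on the size of the coefficients.

LEMMA 1: *Let $U,V$ be relatively prime polynomials with integer coefficients, both of degree $d\ge1$. For all but at most $14dN^{7/8}$ integers $x$ in $[1,N]$, the value $U(x)/V(x)$, written in lowest terms as $r/s$, satisfies $|rs|\ge N^{d/2}$.*

*Proof.* Put $\rho=2N^{3/4}$ and $\ell=N^{1/8}$. Set aside the integers at distance less than $\rho$ from a complex root of $UV$. There are at most $2d(2\rho+1)\le10dN^{3/4}$ of them.

Let $R\ne0$ be the resultant of $U$ and $V$. For a remaining integer $x$, a root $\alpha$ of $U$, and a root $\alpha'$ of $V$,

$$|\alpha-\alpha'|\le|x-\alpha|+|x-\alpha'|\le(2/\rho)\,|x-\alpha|\,|x-\alpha'|.$$

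Multiplying over all pairs of roots and inserting the leading coefficients gives

$$|R|\le(2/\rho)^{d^2}\,|U(x)V(x)|^d. \tag{7}$$

Take $2d$ distinct remaining integers $x_i$ in an interval of length $\ell$, and put $g_i=\gcd(U(x_i),V(x_i))$. Form the matrix whose $i$th row consists of $x_i^jU(x_i)$ and $x_i^jV(x_i)$ for $0\le j<d$. It is the product of a Vandermonde matrix and the Sylvester matrix, so its determinant is $\pm R\prod_{i<i'}(x_i-x_{i'})\neq0$. Its $i$th row is divisible by $g_i$. Hence

$$\prod_i g_i\le|R|\,\ell^{2d^2}. \tag{8}$$

By (7) and (8),

$$\prod_i\frac{|U(x_i)V(x_i)|}{g_i^2}\ge\left(\frac{\rho}{2\ell^2}\right)^{2d^2}=N^{d^2}.$$

One of the $2d$ factors is therefore at least $N^{d/2}$. Thus each interval of length $\ell$ contains fewer than $2d$ further exceptions, and at most $2N^{7/8}$ such intervals cover $[1,N]$. ∎

*Proof of Theorem 2.* We first determine the run. Put $u(1,k)=f_1$ for $k\le0$ and $u(1,k)=f_1+x$ for $k\ge1$. For $t\ge2$ define

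$$u(t,k)=f_t+m\Big/\sum_{j=0}^{m-1}\frac1{u(t-1,k-j)}. \tag{9}$$

Write $k_t=(m-1)(t-1)+1$. The difference $u(t,k)-u(t,k-1)$ has the sign of $u(t-1,k)-u(t-1,k-m)$. By induction,

$$F_t=u(t,0)<u(t,1)<\cdots<u(t,k_t)=F_t+x, \tag{10}$$

and the sequence is constant on either side of this range.

Describe an offer $-mX_t$ by its output $X_t$. We claim that after $k$ cycles all outputs on file for stage $t$ lie on the coordinate axes, and that the largest outputs on the $m$ axes are $u(t,k),\dots,u(t,k-m+1)$ in some order. This holds for $k=0$.

Consider such a file, with largest outputs $u_1,\dots,u_m$, and let stage $t+1$ have a nonzero, nonnegative objective. A feasible mixture has all its components equal, say to $g$. Every output on file satisfies $\sum_jX_{tj}/u_j\le1$. Hence the best value is $g=1/\sum_ju_j^{-1}$, and it is attained by giving positive weight to all $m$ largest outputs. A basic optimal solution puts the entire amount $f_{t+1}+mg$ into one good of highest price. By complementary slackness, the multipliers of the $m$ equations have a positive sum, and their products with the $u_j$ are all equal. Thus $c_t$ is a positive multiple of $(1/u_1,\dots,1/u_m)$.

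This argument applies successively in Part I of cycle $k+1$. In Part II, stage $t$ therefore produces $u(t,k+1)$ on an axis whose largest output is the least of the $m$, namely $u(t,k+1-m)$. This proves the claim. By (10), stage $t$ files an offer in exactly the cycles $1,\dots,k_{t+1}$. The procedure stops in cycle $k_T+1$, as asserted.

Next regard $x$ as an indeterminate, and put $N=2^L$. The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity. Call stage $t$ *separated* if no two of $u(t,1),\dots,u(t,k_t)$ have a common zero. By (10), none of them vanishes at infinity. Stage 1 is trivially separated.

If all stages before $t$ are separated, then

$$\deg u(t,k)=G(t,k)\qquad(1\le k\le k_t). \tag{11}$$

This is clear for $t=1$. In the sum in (9), the terms with $k-j\le0$ are constants. Those with $k-j\ge k_{t-1}$ coincide, and if there are any, they include the one with $k-j=k_{t-1}$. Once they are merged, the nonconstant terms have disjoint sets of poles, so their degrees add. A fractional linear transformation preserves degree, and (4) gives (11).

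Fix $f_1,\dots,f_{t-1}$ so that the earlier stages are separated. The functions $h_k=u(t,k)-f_t$, for $1\le k\le k_t$, do not depend on $f_t$. They are distinct by (10), and their degrees are at most $m^{t-1}$. A common zero of $u(t,k)$ and $u(t,k')$ is one of the at most $2m^{t-1}$ zeros of $h_k-h_{k'}$, and it determines $f_t$. So at most $k_t^2m^{t-1}\le m^{3(t-1)}$ values of $f_t$ fail to separate stage $t$. All stages are therefore separated except with probability at most $m^{3T}/N$.

For $k<k_t$, the function $u(t,k)$ stays bounded as $x\to+\infty$. This follows by induction from the term $j=m-1$ in (9). Its limit is positive, so its reduced numerator and denominator have equal degree. Apply Lemma 1 to each function $m\,u(t,k)$ with $1\le k<k_t$. The degrees sum to at most $m^T$. Hence (6) holds throughout, except with total probability at most

$$m^{3T}/N+14\,m^TN^{-1/8}\le15N^{-1/16}.\qquad∎$$

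The sum defining $H(t,k)$ has at most $mt$ nonzero terms, and $G(t,k_t)=G(t,1)$. Thus, for every $k\ge1$ and $2\le t<T$, some offer of stage $t$ in the first $k$ cycles has length at least $LH(t,k)/(4mt)$. The data and starting offers are bounded by $mT2^L$, so Theorem 1 gives the upper bound $4mt\,LH(t,k)$. *The two bounds differ by a factor of $16m^2t^2$.* The numerical example in the introduction is the case $m=2$, $t=51$, $k=26$.

## SYSTEMS THAT PERFORM ARITHMETIC

IN THE production problem the long offers are eventually superseded. We now construct systems in which they carry out a prescribed calculation.

Take $w$ registers and a list of $n\ge1$ instructions, each of the form

$$y_h\leftarrow\eta\,y_h+\tau\,y_ay_b\qquad(\eta\in\{0,1\},\ \tau=\pm1).$$

The indices $a,b,h$ need not be distinct. Put

$$T=n+2,\qquad \gamma=2^{-5T},\qquad \delta=2^{-8T},\qquad \varepsilon=2^{-9T}.$$

Start the registers at $(\varepsilon,0,\dots,0)$, and let $y^*$ be the final content of register $w$. Rational data are allowed in this section.

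THEOREM 3: *From the instructions one can construct in polynomial time a system* (1) *with $T$ stages, starting files, and an integer $K$ with $T<K\le2T$. Each stage has at most $w+7$ equations, and all given numbers have $O(T)$ digits. However ties are broken:*

(a) *In Part I of cycle $T$, a designated multiplier is $0$ if $y^*>0$ and is $1$ if $y^*<0$.*

(b) *If $y^*>0$, the procedure stops in cycle $K+1$, and a designated variable equals $y^*$ in the plan returned.*

(c) *If $y^*<0$, the value after cycle $K$ falls short of the optimum by a positive amount at most $|y^*|$, and the procedure continues beyond cycle $K+1$.*

### The Construction

We use free variables and inequalities, to be put in the form (1) by differences and slacks.

Stage 1 chooses a convex combination $(\beta_1,z_1)$ of the points $(\omega_i,-\omega_i^2)$, where $\omega_i=(-\frac12)^i$ and $-2\le i\le2T$. Stage 2 imposes $\beta_1=0$, $z_2=z_1$, and $y^{(2)}=(\varepsilon,0,\dots,0)$, and it chooses $v_2\in[0,1]$. Every later stage imposes

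$$\beta_{t-1}=0,\qquad z_t=z_{t-1},\qquad v_t=v_{t-1},\qquad y^{(t)}=q^{(t-1)}.$$

For $2\le t<T$, stage $t$ is assigned instruction $t-1$. Omitting the stage index, it chooses $\sigma$ and $p$ subject to

$$|p-y_b|\le\delta(1-\sigma),\qquad |p+y_b|\le\delta(1+\sigma). \tag{12}$$

Its offer is, up to sign, $(\beta,z,v,q)$, where

$$\beta=\sigma+y_a,\qquad q_h=\eta y_h-\tau p,\qquad q_j=y_j\quad(j\ne h). \tag{13}$$

With $\zeta=-4^{-T}/3$, the last stage maximizes

$$\min(z,\zeta)+v+\min(y_w,0). \tag{14}$$

The two minima need four inequalities, as does (12), which gives the stated number of equations.

A mixture of offers is *balanced* if its $\beta$ is zero. Suppose the offers in a balanced mixture all come from the same $y$ and have $\sigma=\pm1$. Then $p=\sigma y_b$ by (12), and the mean of $\sigma$ is $-y_a$. Consequently

$$\text{the mean of }q_h\text{ is }\eta y_h+\tau y_ay_b. \tag{15}$$

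Thus the act of mixing executes the instruction.

Number the offers by their cycles, and give each file two starting offers, numbered $-1$ and $0$. For stage 1 these are the points with the same numbers. The balanced mixture of points $k-1$ and $k$ has $z=-2\cdot4^{-k}$. For stage $t\ge2$ and $k=-1,0$, use this value of $z$ together with $v=0$. Take $p=0$ and $\sigma=-y_a$ in stages $2,\dots,t-1$, and take $\sigma=(-1)^k$ and $p=\sigma y_b$ in stage $t$. These plans are feasible, since every register in them is $0$ or $\varepsilon$.

### The Mixing of Offers

We compare the run with one in which all weights are $\frac12$. Put $z^\circ(2,k)=-2\cdot4^{-k}$, and let $v^\circ(2,k)$ be $1$ for $k\ge1$ and $0$ otherwise. For $t\ge3$, use these same values when $k=-1,0$. When $k\ge1$, put

$$z^\circ(t,k)=\tfrac12[z^\circ(t-1,k)+z^\circ(t-1,k-1)],$$

and likewise for $v^\circ$. For $t\le T$ and $-1\le k\le2T$, all these numbers are multiples of $\gamma$. As $k$ increases, $z^\circ$ increases strictly and $v^\circ$ does not decrease.

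Let $K$ be the first $k$ with $z^\circ(T,k)>\zeta$. Since

$$z^\circ(T,T)\le z^\circ(2,T)<\zeta<z^\circ(2,T+2)\le z^\circ(T,2T),$$

we have $T<K\le2T$. Moreover, $\zeta$ is at distance at least $\gamma/3>T\delta$ from every multiple of $\gamma$.

For $2\le t<T$, call offer $k$ of stage $t$ *regular* if it comes from a solution with

$$\sigma=(-1)^k,\qquad \|y\|_\infty\le2^{t-2}\varepsilon,\qquad |z-z^\circ(t,k)|+|v-v^\circ(t,k)|\le(t-2)\delta. \tag{16}$$

Such an offer has $|\beta-(-1)^k|\le\delta/4$ and $\|q\|_\infty\le2^{t-1}\varepsilon\le\delta/4$. The starting offers are regular.

LEMMA 2: *Let a file consist of regular offers $(\beta_i,z_i,v_i,q_i)$, $i=-1,\dots,k$, where $0\le k\le2T$. Value them at $W_i=z_i+\nu v_i+\kappa q_i$, where $\nu\in\{0,1\}$ and $\|\kappa\|_1\le2^{T+1}$. Then $W_i-W_{i-1}\ge\gamma/2$. The best balanced mixture is unique and uses just offers $k-1$ and $k$, with weights within $\delta/4$ of $\frac12$. The optimal price $\theta$ of $\beta$ has sign $(-1)^{k+1}$, and $\gamma/6\le|\theta|\le10$.*

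*Proof.* Each $W_i$ differs from the corresponding $z^\circ+\nu v^\circ$ by at most $T\delta+2^{T-1}\delta\le\gamma/4$. Hence $\gamma/2\le W_i-W_{i-1}\le7$. The last two offers have the same value of $W+\theta\beta$ precisely when

$$\theta=(W_k-W_{k-1})/(\beta_{k-1}-\beta_k).$$

This number has the stated sign and size, because the denominator is within $\delta/2$ of $2(-1)^{k+1}$.

Compare any older offer with the latest one of the same parity. It loses at least $\gamma/2$ in $W$ and gains at most $5\delta$ in $\theta\beta$, so it is strictly inferior. Thus the balanced mixture of the last two offers is the unique optimum. Its weights are proportional to $|\beta_k|$ and $|\beta_{k-1}|$, so they are within $\delta/4$ of $\frac12$. Both are positive, which forces the above value of $\theta$. ∎

### The Run

*Proof of Theorem 3.* Let $\Phi_t$ be the best value of the objective of stage $t$ as a function of its incoming $z,v,y$ (of $z$ alone if $t=2$). We use two consequences of linear programming duality. The multipliers for these quantities form a supergradient of $\Phi_t$ at every optimal mixture. When the offers are valued at those multipliers, that mixture and the price of $\beta$ are optimal for the resulting balancing problem.

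We show that in each cycle $k\le K$, stage 1 files point $k$ and each of the stages $2,\dots,T-1$ files a regular offer. Assume this for the earlier cycles.

First observe the effect of mixing two regular offers $i-1,i$ of stage $t$, where $i\ge1$, with the weights of Lemma 2. Their reference values differ by at most $2$ in $z$ and $1$ in $v$. The mixture therefore satisfies the last two bounds of (16) for stage $t+1$ and cycle $i$. In particular, at stage $T$ it has $z<\zeta$ if $i<K$, and $z>\zeta$ if $i=K$. A mixture of starting offers also has $z<\zeta$.

Consider Part I of cycle $k$. By Lemma 2 with $\nu=0$ and $\kappa=0$, every balanced mixture available to stage $T$ has $z<\zeta$. Its multipliers for $z,v,y$ are thus $1,1,\kappa_{T-1}$, with $\|\kappa_{T-1}\|_1\le1$. By Lemma 2 again, the following holds for $t=T-1$: the objective of stage $t$ is $z+v+\kappa_tq+\theta_t\beta$, where

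$$\|\kappa_t\|_1+10\le11\cdot2^{T-1-t},\qquad \gamma/6\le(-1)^k\theta_t\le10. \tag{17}$$

Suppose (17) holds for some $t\ge2$. Put $s=(-1)^k$ and fix $y$ with $|y_b|<\delta$. By (12), moving from $(\sigma,p)=(s,sy_b)$ to any other feasible pair changes the objective by at most

$$(1-s\sigma)\,(\delta\|\kappa_t\|_1-|\theta_t|)<0.$$

Here we used $2^{T+1}\delta\le\gamma/32$. So the stage chooses $\sigma=s$ and $p=sy_b$.

If $t\ge3$, it follows that $\Phi_t$ is affine on the open region $|y_b|<\delta$, which contains all available mixtures. By (13) its gradient is $(1,1,\kappa_{t-1})$, where

$$\|\kappa_{t-1}\|_1\le2\|\kappa_t\|_1+10.$$

Lemma 2 now gives (17) for $t-1$.

Stage 2 chooses $v=1$ and prices $z$ at $1$. By strict concavity of the parabola it mixes points $k-2$ and $k-1$, so it prices $\beta$ at $\omega_{k-2}+\omega_{k-1}=2\omega_k$.

In Part II, stage 1 maximizes $z+2\omega_k\beta$ and files point $k$, the unique optimum. Stage 2 then obtains $z=z^\circ(2,k)$ and makes a regular offer. Each later stage $t<T$ maximizes the same affine function $\Phi_t$ over the enlarged file. By Lemma 2 it mixes offers $k-1$ and $k$, so its own offer is regular.

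Each of these offers is filed. At the prices of Part I, offer $k-2$ was among the best on file, and offer $k$ exceeds it by at least $\gamma/2-5\delta>0$. This completes the induction.

Since both mixing weights are always positive, offer $k$ of stage $t$ has $v=1$ if $k\ge t-1$, and $v<1$ otherwise. By (15) and induction on $t$, the offers with $v=1$ come from the true register contents after $t-2$ instructions. Hence, through cycle $K$,

$$\text{every balanced mixture at stage }T\text{ with }v=1\text{ has }y_w=y^*. \tag{18}$$

In Part I of cycle $T$, the last stage mixes offers $T-2$ and $T-1$, both with $v=1$. Its multiplier for $y_w$ is therefore the derivative of $\min(y_w,0)$ at $y^*$. This proves (a).

The optimum of the whole system is $\zeta+1$. This is an upper bound for (14). It is attained by taking $z=-2\cdot4^{-2T}$ and $v=1$, with $p=0$ and $\sigma=-y_a$ throughout. After cycle $K$, the mixture of the last two offers has $z>\zeta$, $v=1$, and $y_w=y^*$.

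If $y^*<0$, that mixture has value $\zeta+1-|y^*|$. By (18), no available mixture has value $\zeta+1$. A cycle that files nothing certifies optimality, so cycle $K+1$ must file an offer. This proves (c).

If $y^*>0$, that mixture is optimal, and (14) equals $\zeta+v$ near it. In cycle $K+1$ the last stage therefore prices $v$ at $1$ and $z,y$ at $0$. It also prices $\beta$ at $0$, since the two offers have equal $v$ and different $\beta$. Thus stage $T-1$ has objective $v$. The same argument passes this objective down to stage 2 and gives stage 1 the objective $0$. No stage can improve on its file, and the procedure stops. Every optimal mixture at stage $T$ has $v=1$, so (18) proves (b). ∎

### Long Plans and Small Gaps

Take $w=1$, and let every instruction be $y_1\leftarrow y_1^2$. There are then at most eight equations per stage. The procedure stops within $2T+1$ cycles and returns an optimal plan containing the number

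$$2^{-9T\cdot2^{T-2}}. \tag{19}$$

If the last instruction is changed to $y_1\leftarrow-y_1^2$, the procedure reaches within $2T$ cycles a value that is not optimal, but differs from the optimum by at most (19). For basic solutions of a linear program, a gap below a tolerance with polynomially many digits implies exact optimality. No such tolerance exists for the iterates of the nested procedure.

### Predicting the Prices

The problem PosSLP asks whether an integer, built from $1$ by a given list of additions, subtractions, and multiplications, is positive. A polynomial algorithm for it would give one for every decision problem solvable with polynomially many exact rational operations and comparisons, regardless of the lengths of the operands.†

THEOREM 4: *Given a system* (1) *and starting files, with no fixed bound on the number of equations per stage, it is PosSLP-hard to compute a specified multiplier of cycle $T$ to within $1/3$. It is also PosSLP-hard to decide whether the procedure stops within a given number $k\le2T+1$ of cycles. Both statements hold for every rule for breaking ties.*

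*Proof.* Replace the given integer $M$ by $2M-1$, which is nonzero and is positive exactly when $M$ is. Represent each intermediate integer as the ratio of two registers with positive denominator, beginning with $1=y_1/y_1$. The identities

$$\frac rs\cdot\frac{r'}{s'}=\frac{rr'}{ss'},\qquad \frac rs\pm\frac{r'}{s'}=\frac{rs'\pm r's}{ss'}$$

implement each operation with two fresh registers and at most three instructions. Let register $w$ hold the final numerator, and apply Theorem 3. ∎

Thus, unless PosSLP has a polynomial algorithm, no scheme of rounding or of compressed notation can reproduce in polynomial time even the approximate prices of the first $T$ cycles.

† E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, "On the Complexity of Numerical Analysis," *SIAM J. Comput.* **38**, 1987 (2009).

### Angular, Dual, and Block-Triangular Systems

In an angular system every part behaves like stage 1, so its offers stay short. On the dual of (1), Parts I and II are the forward and backward passes of dual dynamic programming, with the multipliers as states and the offers as cuts. The theorems apply to that method with the corresponding starting cuts and the same rule for adding cuts. Finally, our examples are block triangular, so the lower bounds hold for any block-triangular procedure that reduces to the present one on multi-stage systems.
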